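# Exponential Forgetting in LoRA: A Gradient Flow Analysis of Competing Adapters on Recurring Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is often chosen because it is believed to forget less than full fine-tuning, yet no worst-case theory supports this belief over long task sequences. When jointly realizable tasks recur, the forgetting of full fine-tuning provably vanishes in linear models. We show that the analogous guarantee for LoRA is false at every rank. The cause is that a single adapter absorbs each task, and the task determines which one. In any smooth network where the leading adapter changes non-degenerately with the input, there are three tasks on which the loss of full fine-tuning decays exponentially while that of LoRA grows exponentially. The growth reaches a fixed level from an arbitrarily small initial loss, and it is unbounded in linearized networks. For analytic networks with rank-one layer gradients, we characterize when such tasks exist. We also determine the exact worst-case growth rate for cycles of one-example tasks, which is a generalized Fibonacci constant. Finally, we give a spectral initialization that restores the convergence of full fine-tuning.

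## 1 INTRODUCTION

LoRA (Hu et al., 2022) adapts a network $f(x;W_1,\dots,W_L)$ by replacing each $W_l$ with $W_l+B_lA_l$ and training only the factors, starting from $B_l=0$ and a random $A_l$. When tasks arrive in sequence, it is common to merge the trained adapters into the weights and attach fresh ones for the next task. Merging and restarting is also used in pre-training (Lialin et al., 2024) and federated learning (Wang et al., 2024).

Whether this procedure protects earlier tasks is disputed. Biderman et al. (2024) and Pandey (2026) find that LoRA forgets less than full fine-tuning, whereas Shuttleworth et al. (2025) find that it forgets more over task sequences. For full fine-tuning of linear models the worst case is well studied: forgetting vanishes whenever jointly realizable tasks recur cyclically or at random (Evron et al., 2022). To our knowledge, it has remained open whether LoRA has such a guarantee, and how large its forgetting can become.

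Our starting point is an observation of Xu et al. (2025) about a single matrix factorization task. Under small initialization, the two adapters grow at different exponential rates set by the frozen weights, and the faster one does almost all of the learning. We study what this imbalance does when successive tasks select different adapters.

**Contributions.** We analyze merged LoRA under gradient flow (GF), with one example per task.

1. We prove that LoRA can forget exponentially on three jointly realizable tasks. This holds for every rank and merging coefficient, under cyclic training and federated averaging. In linearized networks it also holds in expectation under random orderings.
2. For non-degenerate analytic networks with rank-one layer gradients, we prove that exponential forgetting is possible exactly when two inputs select different adapters.
3. We find the exact worst-case rate for a cycle of $n$ tasks. Per task, the residual grows by the golden ratio when $n=3$, and by a factor tending to two as $n\to\infty$.
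4. We construct a spectral initialization under which LoRA reproduces the update of full fine-tuning.

### 1.1 Related Work

**Theory of Forgetting.** Evron et al. (2022) view continual linear regression as a sequence of orthogonal projections. Their bounds were sharpened for cyclic orderings by Swartworth et al. (2023) and for random orderings by Schliserman and Koren (2026), among others. Schliserman et al. (2026) show that convergence can fail in homogeneous networks because the solution sets are non-convex. Our instability has a different source. It occurs arbitrarily close to a joint solution, and even when all solution sets are affine.

**Theory of LoRA.** Marchetta et al. (2026) derive the dynamics of LoRA in a two-task teacher-student model. Xu et al. (2026) study retention and adapter merging through margins. These results do not concern recurring tasks. Malinovsky et al. (2024) show numerically that chained LoRA can fail on one fixed objective, and they analyze a variant with a frozen factor. In our setting, each training run reaches zero loss. Our single-task lemma adapts the alignment and imbalance argument of Xu et al. (2025) to smooth networks. Escape along a top eigenvector is also central to Li et al. (2021).

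**Partial-Update Adaptive Filters.** The limiting update that we derive resembles filters that adjust only the coefficients with the largest input (Douglas, 1995; Doğançay and Tanrıkulu, 2001). Such filters can diverge on particular inputs; see also Rupp (2015). We show that LoRA makes this kind of selection implicitly, and we determine for which networks and at what rate it fails.

### 1.2 Notation

For matrices and tuples of matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. The spectral norm is $\|\cdot\|_2$, the standard basis vectors are $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. Entries are written $\rho[i]$ and $K[i,j]$.

A non-decreasing function $p:(0,\infty)\to(0,1]$ is *admissible* if $1-p(t)\le Ct^{-\gamma}$ for some $C,\gamma>0$. Rescalings and finite products of admissible functions are admissible, and so is $t\mapsto\prod_{k\ge0}p(\nu^kt)$ for $\nu>1$.

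## 2 PRELIMINARIES

Let $f(x;\theta)\in\mathbb R$ be a network with adapted matrices $\theta=(W_1,\dots,W_L)$ and pre-trained weights $\theta_0$. A task is one example $(x,y)$, as in model editing. Our negative results therefore also rule out guarantees for any larger class of tasks.

**Training on One Task.** Given the current weights $\theta$, LoRA runs GF on
$$\tfrac12\big(y-f(x;\theta+X)\big)^2,\qquad X=(B_1A_1,\dots,B_LA_L),$$
over factors of inner dimension $r$. It starts from $B_l=0$ and fresh i.i.d. $\mathcal N(0,\alpha^2)$ entries in $A_l$. The *update* is the limit of $X$, or zero if there is no limit. Full fine-tuning instead runs GF directly on $X$ from $X=0$.

**Schedules.** Fix tasks $(x_i,y_i)_{i=1}^n$ and a merging coefficient $\lambda\in(0,1]$. A round takes one of three forms.

- *Cyclic:* train on tasks $1,\dots,n$ in turn, setting $\theta\leftarrow\theta+\lambda X$ after each.
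- *Federated:* train on all tasks from the same $\theta$, and set $\theta\leftarrow\theta+\frac\lambda n\sum_iX_i$.
- *Random:* train on one uniformly random task, and set $\theta\leftarrow\theta+\lambda X$.

After $k$ rounds, define
$$\rho_k[i]=y_i-f(x_i;\theta_k),\qquad F_k=\tfrac1n\|\rho_k\|^2 .$$
For the cyclic schedule with $\lambda=1$, $F_k$ is the forgetting of Evron et al. (2022). We specify the labels by $\rho_0=\epsilon\xi$ with $\|\xi\|=1$.

**Assumption 2.1.** For each input considered, $f(x;\cdot)$ is $C^2$ near $\theta_0$.

This includes ReLU networks at inputs with no zero pre-activation. We call $f$ *affine* if it is affine in $\theta$. Examples are the linearized networks of Jang et al. (2024), and sums of parallel branches with adapters on their output matrices.

### 2.1 Challenges in the Analysis

**No Common Potential.** In an affine model, full fine-tuning never increases the distance to a joint solution. LoRA has no such potential, so its updates must be composed explicitly.

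**Repeated Randomness.** Each task restarts from a random point near a saddle. To allow arbitrarily many rounds at a fixed $\alpha$, we need failure probabilities that are summable along the trajectory.

## 3 FORGETTING UNDER LORA-BASED INITIALIZATION

We first state the results and then explain the two steps of their proof.

### 3.1 Main Theorems

**Notation.** Let $G(x)=(G_1(x),\dots,G_L(x))=\nabla_\theta f(x;\theta_0)$. The *gain* of layer $l$ is $g_l(x)=\|G_l(x)\|_2$, and $g=\max_lg_l$. If the top singular value of $G_l(x)$ is positive and simple, with singular vectors $u,v$, write $U_l(x)=uv^\top$.

An input is *decided* if $g(x)>0$ occurs exactly once among the singular values of all the $G_l(x)$. The corresponding layer is its *winner*. Let $U(x)$ be the tuple with $U_l(x)$ in the winning position and zeros elsewhere, and let $V(x)=U(x)/g(x)$.

**Definition 3.1.** An input $\bar x\in\mathbb R^d$ is a *regular tie* if $G$ is $C^2$ near $\bar x$ and two layers, labeled $1$ and $2$, satisfy the following at $\bar x$.

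1. Their top singular values are simple, positive, equal, and larger than all other gains.
2. The vector $w=\nabla\log(g_1/g_2)$ is non-zero.
3. The directional derivative $\partial_\zeta U_1$ is non-zero for some $\zeta\perp w$.

Thus the lead passes transversally from one layer to another, and the leading direction varies along the boundary. Section 5 gives examples.

**Theorem 3.1.** *Suppose the network has a regular tie. Then there is a non-empty open set of input triples with the following property. Fix such a triple, any $r\ge1$, any $\lambda\in(0,1]$, the cyclic or federated schedule, and any $\xi$ outside a proper subspace. There exist $\nu>1$, $c,C,\epsilon_0>0$ and an admissible $p$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\alpha>0$:*

1. *Full fine-tuning satisfies $F_k\le C\nu^{-2k}\epsilon^2$ for all $k$. It converges to weights within $C\epsilon$ of $\theta_0$ that solve all three tasks.*
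2. *With probability at least $p(\epsilon/\alpha^2)$, there is a round $k_*\le C\log(1/\epsilon)$ such that LoRA satisfies*
$$F_k\ge c\,\nu^{2k}\epsilon^2\quad\text{for }k\le k_*,\qquad F_{k_*}\ge c .$$
3. *If $f$ is affine, both exponential bounds hold for all $k$ and all $\epsilon>0$. Moreover, under the random schedule LoRA satisfies $\mathbb EF_k\ge c\nu^{2k}\epsilon^2$ for all $k$ whenever $\alpha^2\le c\epsilon$.*

The probability is positive for every $\alpha$ and tends to one as $\alpha^2/\epsilon\to0$. The theorem includes full-rank adapters, so the failure is not caused by limited capacity.

**Interpretation of the Growth Rate.** For decided inputs, define
$$K[i,j]=\langle G(x_i),V(x_j)\rangle,\qquad T_j=I-\lambda K\mathbf e_j\mathbf e_j^\top .$$
The *interference matrix* $K$ has unit diagonal. Let $T=T_n\cdots T_1$ for the cyclic schedule and $T=\frac1n\sum_jT_j$ for the other two. Let $\mu$ be the spectral radius of $T$. For the cyclic and federated schedules, $\mu$ is the growth rate of the actual training process.

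**Theorem 3.2.** *Fix decided inputs. In items 1 and 2, the schedule is cyclic or federated.*

1. *If $1<\nu<\mu$, then item 2 of Theorem 3.1 holds with this $\nu$, for $\xi$ outside a proper subspace. If $f$ is affine, the exponential bound holds for all $k$ and $\epsilon$.*
2. *If $\nu>\mu$ and $\nu\ne1$, then $F_j\le C\nu^{2j}\epsilon^2$ for all $j\le k$, with probability at least $p(\min(1,\nu^k)\epsilon/\alpha^2)$, provided that $\max(1,\nu^k)\epsilon\le c$ or $f$ is affine.*
3. *Let the schedule be random, $f$ affine, $K$ invertible with no zero entry, and $1<\nu<\mu$. Then $\mathbb EF_k\ge c\nu^{2k}\epsilon^2$ whenever $\alpha^2\le c\epsilon$.*

*The constants and the admissible function $p$ do not depend on $k$, $\epsilon$ or $\alpha$.*

When each matrix acts on one vector per input, as in fully connected and residual networks, each $G_l(x)$ has rank at most one. In that case, a change of winner is the only source of exponential forgetting.

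**Theorem 3.3.** *Let every $G_l$ be real analytic and of rank at most one on a connected open set of inputs.*

1. *If all decided inputs have the same winner, then $\mu\le1$ for every finite family of them, and $\mu<1$ whenever $K$ is invertible.*
2. *Suppose at least two layers win some input. Suppose also that, for one such layer, $G_l$ and two of its partial derivatives are linearly independent somewhere. Then, for some $n$, a non-empty open set of families of $n$ inputs has $\mu>1$ for every $\lambda$ and every schedule.*

Finally, let $\varphi_n$ be the positive root of $t^{n-1}=1+t+\dots+t^{n-2}$. Then $\varphi_2=1$, $\varphi_3=(1+\sqrt5)/2$, and $\varphi_n\uparrow2$.

**Theorem 3.4.** *For the cyclic schedule with $\lambda=1$ and $n\ge2$, the supremum of $\mu^{1/n}$ over all networks and decided inputs is $\varphi_n$. It is approached by linear networks of depth and width $n$.*

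In particular, three is the smallest number of one-example tasks for which this schedule can have $\mu>1$.

### 3.2 Proof Strategy for a Single Task

Up to a change of time, the factors $Z_l=\begin{pmatrix}B_l\\A_l^\top\end{pmatrix}$ initially follow
$$Z_l'\approx\pm\begin{pmatrix}0&G_l\\G_l^\top&0\end{pmatrix}Z_l .$$
In an *alignment* phase, the top mode of the winner comes to dominate while all factors are still small. In a *fitting* phase, this dominance persists until the residual vanishes.

**Lemma 3.1.** *Let $x$ be decided and $\eta>0$. There exist $\omega>0$ and an admissible $p$ with the following property. Suppose $\|\theta-\theta_0\|\le\omega$ and $e=y-f(x;\theta)$ satisfies $|e|\le m\le\omega$. Then, with probability at least $p(m/\alpha^2)$, GF converges to zero loss and*
$$\|X-eV(x)\|\le\eta m .$$
*If $f$ is affine, one may take $\omega=\infty$.*

The proof is in Appendix B. Each task thus acts on the residuals approximately as $T_j$. When the residuals grow geometrically, the failure probabilities are summable and the total drift of the weights is controlled by the latest residual. This gives Theorem 3.2 (Appendix C).

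### 3.3 Proof Strategy across Tasks

For full fine-tuning, the analogue of $K$ is a Gram matrix with rescaled columns, so its determinant is non-negative. For LoRA, different columns of $K$ can come from different layers. We show that $\det K<0$ forces $\mu>1$ for every schedule and every $\lambda$ (Lemma A.1). It remains to find a negative determinant.

**Lemma 3.2.** *Every neighborhood of a regular tie contains three decided inputs whose interference matrix has positive entries and negative determinant.*

We place three nearly collinear inputs along the tie surface, two on one side and one on the other. Appendix D proves this lemma and Theorem 3.1. Appendices E and F prove Theorems 3.3 and 3.4.

## 4 FORGETTING UNDER SPECTRAL INITIALIZATION

Xu et al. (2025) propose initializing along singular directions that depend on both the task and the pre-trained weights. Zhang et al. (2025) take such directions from the first gradient. Choosing the directions does not remove the competition between layers, since their growth rates still differ. We therefore also choose the amplitudes, giving slower modes a head start.

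**Spectral Initialization.** Let $e$ be the current residual. Let $G_l=\sum_i\sigma_{li}u_{li}v_{li}^\top$ be the compact SVD of the gradient at the current weights, and assume $r\ge\operatorname{rank}G_l$. Fix $\tau>0$. Set $B_l=0$, and let the $i$-th row of $A_l$ be $a_{li}v_{li}^\top$, where
$$a_{li}^2=\frac{2|e|\,\sigma_{li}}{\|G\|^2\sinh(2\sigma_{li}\tau)} .$$
The remaining rows are zero. The initialization tends to zero as $\tau\to\infty$.

**Theorem 4.1.** *Let $G(x)\ne0$. Uniformly for $\theta$ near $\theta_0$ and small $e$, GF from this initialization reaches zero loss with*
$$X=e\,G/\|G\|^2+O(e^2).$$
*If $G(x_1),\dots,G(x_n)$ are linearly independent and $\epsilon$ is small, the cyclic and federated schedules satisfy $F_k\le C\nu^{-2k}\epsilon^2$ for some $\nu>1$ and all $k$. If $f$ is affine, LoRA and full fine-tuning have identical iterates under every schedule.*

The proof is in Appendix G.

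**Comparison with LoRA-based Initialization.** Theorem 4.1 applies to the triples of Theorem 3.1. With rank-one gradients it requires only $r=1$. Hence rank-one adapters with these amplitudes converge on tasks where randomly initialized adapters of every rank fail.

## 5 EXAMPLES

### 5.1 Two-Layer Linear Networks

Let $f=a^\top Wx$ with $a\neq0$, $x\in\mathbb R^d$ and $d\ge3$, and adapt both layers. The gains are $g_1=\|a\|\|x\|$ and $g_2=\|Wx\|$. Some family of tasks has $\mu>1$ if and only if
$$\lambda_{\min}(W^\top W)<\|a\|^2<\lambda_{\max}(W^\top W).$$

Indeed, under this condition the form $g_1^2-g_2^2$ is indefinite, so it has a zero $\bar x$ with non-zero gradient. Any tangent direction not parallel to $\bar x$ changes $U_1$, so $\bar x$ is a regular tie. Otherwise at most one layer wins, and Theorem 3.3 applies.

If all weights are i.i.d. Gaussian, the condition holds with probability at least $1-2/(d+1)$, because $a$ and the columns of $W$ are exchangeable.

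For a concrete instance, take $W=\operatorname{diag}(3,1,1)$, $\|a\|=2$, and the inputs $(2,1,3)$, $(0,0,1)$, $(1,1,0)$. Their winners are layers $1,1,2$, and
$$K=\begin{pmatrix}1&3&19/10\\3/14&1&0\\3/14&0&1\end{pmatrix},\qquad\det K=-\frac1{20}.$$
For the cyclic schedule with $\lambda=1$, we get $T\mathbf e_1=\frac{21}{20}\mathbf e_1$.

### 5.2 Isotropic Tasks

The limiting update $eV$ can also be unstable on random tasks. In an affine model, let $G_l=g_lu_lv_l^\top$, where the $u_l,v_l$ are independent uniform unit vectors in $\mathbb R^d$. Let the gains be exchangeable, almost surely distinct, and independent of these vectors. Put $\Lambda=\mathbb E\sum_lg_l^2/g^2$.

If $D$ is the difference between the true and current weights, then $e=\langle G,D\rangle$. Since $\mathbb E(u_l^\top D_lv_l)^2=\|D_l\|^2/d^2$ and the cross terms vanish,
$$\mathbb E\|D-eV\|^2=\Big(1+\frac{\Lambda-2}{Ld^2}\Big)\|D\|^2 .$$
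The corresponding factor for full fine-tuning is $1-1/(Ld^2)$. Three adapters with nearly equal gains already give $\Lambda>2$. This parallels the step-size restriction for partial-update filters (Werner et al., 2004).

## 6 CONCLUSION

Revisiting tasks does not make the forgetting of merged LoRA vanish. Competition between adapters can amplify it exponentially, and a suitable choice of initial amplitudes removes the effect. Our results concern GF. For non-affine networks, they follow the trajectory only until the loss reaches a fixed level. Extending the upper bounds and the remedy to tasks with many examples remains open.

# Supplementary Materials

## A Preliminary Lemmas

**Lemma A.1.** *If $\det K<0$, then $\mu>1$ for every schedule and every $\lambda\in(0,1]$.*

*Proof.* Let $K_-$ be the strictly lower triangular part of $K$. In the product $T_n\cdots T_1\rho$, let $b[j]$ be $\lambda$ times the $j$-th entry of the vector just before $T_j$ is applied. Then $(\lambda^{-1}I+K_-)b=\rho$ and $T\rho=\rho-Kb$. Hence $\det(I-T)=\lambda^n\det K$.

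For the other schedules, $\det(I-T)=(\lambda/n)^n\det K$. In all cases $\det(tI-T)$ is negative at $t=1$ and positive for large $t$, so $T$ has an eigenvalue above one. ∎

**Lemma A.2.** *Let $K[i,j]=\Gamma[i,j]/\Gamma[j,j]$, where $\Gamma\succeq0$ has positive diagonal. Then $\mu\le1$, and $\mu<1$ if $\Gamma\succ0$.*

*Proof.* If $\Gamma\succ0$, the norm $|\rho|^2=\rho^\top\Gamma^{-1}\rho$ satisfies the classical Kaczmarz identity
$$|T_j\rho|^2=|\rho|^2-\lambda(2-\lambda)\rho[j]^2/\Gamma[j,j].$$
A cycle preserves the norm only if every step leaves $\rho$ unchanged, which forces $\rho=0$. By convexity, the average of the $T_j$ is also a strict contraction. The semidefinite case follows by continuity of the spectral radius. ∎

**Lemma A.3** (Berman and Plemmons, 1994, Chapter 1). *A linear map on symmetric matrices that preserves the positive semidefinite cone has a non-zero eigenvector in that cone, with eigenvalue equal to its spectral radius.*

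## B Proof of Lemma 3.1

In this proof, $G,g,U,V$ are evaluated at $\theta$. For $\theta$ near $\theta_0$, the input remains decided and $V$ is within $\eta/2$ of its value at $\theta_0$. It therefore suffices to obtain accuracy $\eta/2$ with these quantities.

Uniformly for such $\theta$, the gain $g$ is bounded above and away from zero. We can also fix constants $\Delta,D,M$ such that:

- $0<\Delta\le g$, and all other singular values are at most $g-\Delta$;
- $\|G\|\le Dg$;
- the Hessian of $f$ has norm at most $M$ near $\theta_0$.

If $f$ is affine, these bounds are global and $M=0$. The case $e=0$ is trivial. Replacing $(f,y)$ by $(-f,-y)$ if necessary, we assume $e>0$.

**Change of Time.** Let $z=(B_l,A_l)_l$ and $\phi(z)=f(x;\theta+X(z))-f(x;\theta)$. GF reads $\dot z=(e-\phi)\nabla\phi$. It follows the curve $z'=\nabla\phi(z)$ and converges to the first point on it at which $\phi=e$, if such a point exists.

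We have $\|X(z)\|\le\|z\|^2/2$, and the derivative of $X$ at $z$ has norm at most $\|z\|$. Therefore
$$\|\nabla\phi(z)-Hz\|\le M\|z\|^3,\qquad Hz=(G_lA_l^\top,\,B_l^\top G_l)_l. \tag{1}$$
The operator $H$ is symmetric with top eigenvalue $g$, and its other eigenvalues are at most $g-\Delta$. The top eigenspace consists of the points with $(B_l,A_l)=(uc^\top,cv^\top)$, $c\in\mathbb R^r$, in the winning layer and zeros elsewhere. On this space, $X(z)=\frac12\|z\|^2U$.

Let $\Pi$ be the orthogonal projection onto this space and let $\chi=\|\Pi z\|/\|z\|$. By (1),
$$(\log\|\Pi z\|)'\ge g-M\|z\|^2/\chi,\qquad(\log\|z\|)'\le g-\Delta(1-\chi^2)+M\|z\|^2 .$$
Fix $0<\beta<1/(9D)$ and put $b=m/g$. Choose $\omega$ so small that $32Mb\le\Delta\beta^2$, and that the Hessian bound applies whenever $\|z\|^2\le8b$. If $\|z\|^2/\chi\le8b$, then
$$(\log\|\Pi z\|)'\ge\frac g2,\qquad(\log\|z\|)'\le2g,\qquad(\log\chi)'\ge\Delta\Big(1-\chi^2-\frac{\beta^2}2\Big). \tag{2}$$

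**The Good Event.** Let $\kappa$ be a uniform upper bound on $4g/(\Delta\beta^2)$. We assume that the initial values satisfy
$$\|z_0\|^2\chi_0^{-2\kappa-1}\le\beta b. \tag{3}$$
Here $\|\Pi z_0\|^2=\frac12\|A_l(0)v\|^2$, where $l$ is the winner. By rotation invariance, the left side of (3) equals $\alpha^2R$, where the law of $R$ depends on neither $\theta$ nor $\alpha$.

The variables $\|z_0\|$ and $\chi_0$ are independent, and $\mathbb E\chi_0^{-s}<\infty$ for $s<1$. Thus $R$ has a finite moment of some positive order, and it is arbitrarily small with positive probability. By Markov's inequality, (3) holds with probability at least $p(m/\alpha^2)$ for an admissible $p$.

**Alignment Phase.** While $1-\chi^2\ge\beta^2$ and $\|z\|^2/\chi\le8b$, (2) shows that $\log\chi$ increases at rate at least $\Delta\beta^2/2$ and that $\|z\|\chi^{-\kappa}$ does not increase. Hence $\|z\|\le\|z_0\|\chi_0^{-\kappa}$, and (3) gives $\|z\|^2/\chi\le\beta b$. The phase therefore ends in finite time with $1-\chi^2\le\beta^2$, and $\|z\|^2\le\beta b$ throughout.

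**Fitting Phase.** If $1-\chi^2\le\beta^2$ and $\|z\|^2\le4b$, then $\chi\ge1/2$ and (2) applies. In particular, $\chi'>0$ when $1-\chi^2=\beta^2$. Thus the alignment persists until $\|z\|^2=4b$. This happens in finite time because $\|\Pi z\|$ grows exponentially.

During this phase, $\|X(z)-X(\Pi z)\|\le\beta\|z\|^2$ and $\|z\|^2-\|\Pi z\|^2\le\beta^2\|z\|^2$. Consequently, in both phases,
$$\big\|X-\tfrac12\|z\|^2U\big\|\le8\beta b,\qquad\big|\phi-\tfrac g2\|z\|^2\big|\le8D\beta m+2Mb^2\le9D\beta m .$$
When $\|z\|^2=4b$, this gives $\phi>m\ge e$. Hence $\phi$ reaches $e$ earlier, and at that point $\|X-eV\|\le17D\beta m/g$. Choosing $\beta$ small completes the proof. ∎

## C Proof of Theorem 3.2

**Lemma C.1.** *Fix a norm $|\cdot|$ on $\mathbb R^n$ and $\delta>0$. There exist $\omega,C_0>0$ and an admissible $p$ with the following property. If $\|\theta-\theta_0\|\le\omega$ and $|\rho|\le m\le\omega$, then with probability at least $p(m/\alpha^2)$ a cyclic or federated round produces $\theta^+,\rho^+$ with*
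$$|\rho^+-T\rho|\le\delta m,\qquad\|\theta^+-\theta\|\le C_0m .$$
*The same holds for a single step on task $j$, with $T_j$ in place of $T$. If $f$ is affine, one may take $\omega=\infty$.*

*Proof.* Apply Lemma 3.1 with a constant multiple of $m$. Training on task $j$ gives $X=\rho[j]V(x_j)+O(\eta m)$. Adding $\lambda X$ changes $f(x_i;\cdot)$ by
$$\lambda K[i,j]\rho[j]+O(\eta m)+O(\omega m),$$
where the last term is absent if $f$ is affine.

Now compose or average $n$ such steps. All intermediate residuals and displacements are $O(m)$, with constants independent of small $\eta$ and $\omega$. The initializations are fresh, so the bounds on the conditional success probabilities multiply. Choose $\eta$ small and then, if $f$ is not affine, $\omega$ small. ∎

**Item 1.** Write $\mathbb R^n=E^u\oplus E^s$. Here $E^u$ is the real generalized eigenspace of $T$ for the eigenvalues of modulus $\mu$, and $E^s$ is that of the remaining eigenvalues. Let $\xi\notin E^s$. By increasing $\nu$, we may assume that it exceeds all the remaining moduli.

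There are norms on the two spaces and $\delta>0$ such that
$$|T\rho^u|\ge(\nu+\delta)|\rho^u|,\qquad|T\rho^s|\le(\nu-\delta)|\rho^s| .$$
Rescale the second norm so that $|\xi^s|\le|\xi^u|$, and set $|\rho|=\max(|\rho^u|,|\rho^s|)$.

Suppose $|\rho_k^s|\le|\rho_k^u|$ and the conclusion of Lemma C.1 holds with $m=|\rho_k|$. Then
$$|\rho_{k+1}^u|\ge\nu|\rho_k|\ge|\rho_{k+1}^s|,$$
so the residual grows by a factor of at least $\nu$ and stays in the same cone.

Choose $c_0\le\omega$ with $C_0c_0/(\nu-1)\le\omega$. If the first $k$ rounds succeed and $|\rho_k|\le c_0$, then
$$\|\theta_k-\theta_0\|\le C_0\sum_{j<k}|\rho_j|\le\frac{C_0c_0}{\nu-1}\le\omega .$$
The lemma therefore applies again. Growth continues until $|\rho_k|>c_0$, which takes $O(\log(1/\epsilon))$ rounds. If $f$ is affine, it continues forever. The success probability is at least $\prod_{k\ge0}p(\nu^k|\rho_0|/\alpha^2)$, an admissible function of $\epsilon/\alpha^2$.

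**Item 2.** Choose a norm and $\delta>0$ with $|T\rho|\le(\nu-\delta)|\rho|$. Apply Lemma C.1 in round $j$ with $m_j=\nu^j|\rho_0|$. By induction, $|\rho_j|\le m_j$ and
$$\|\theta_j-\theta_0\|\le C_0\sum_{i<j}m_i=O\big(\max(1,\nu^k)\epsilon\big).$$
For small $c$, the hypotheses of the lemma hold at every step. Since the $m_j$ form a geometric sequence, the product of the success probabilities has the stated form.

**Item 3.** Let $\mathcal L(P)=\frac1n\sum_jT_j^\top PT_j$. By Jensen's inequality,
$$\rho^\top\mathcal L^k(I)\rho=\mathbb E\|T_{j_k}\cdots T_{j_1}\rho\|^2\ge\|T^k\rho\|^2 .$$
Lemma A.3 thus gives a non-zero $P\succeq0$ and $\hat\mu\ge\mu$ with $\mathcal L(P)=\hat\mu^2P$.

The kernel of $P$ is invariant under every $T_j$. If it contained a vector with $\rho[j]\ne0$, it would contain $K\mathbf e_j$. That column has no zero entry, so the kernel would contain every column of $K$. This is impossible because $K$ is invertible and $P\neq0$. Hence $|\rho|^2=\rho^\top P\rho$ defines a norm, and $\mathbb E_j|T_j\rho|^2=\hat\mu^2|\rho|^2$.

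Take $0<\delta<\hat\mu-\nu$. Lemma C.1 and Minkowski's inequality give
$$\mathbb E|\rho^+|^2\ge p(|\rho|/\alpha^2)\,(\hat\mu-\delta)^2|\rho|^2 .$$
Choose $t_0$ with $p(t_0)(\hat\mu-\delta)^2\ge\nu^2$. Then $\mathbb E|\rho^+|^2\ge\nu^2(|\rho|^2-t_0^2\alpha^4)$ for every $\rho$. Iterating yields
$$\mathbb E|\rho_k|^2\ge\nu^{2k}\Big(|\rho_0|^2-\frac{\nu^2t_0^2\alpha^4}{\nu^2-1}\Big),$$
which proves the claim. ∎

## D Proofs of Lemma 3.2 and Theorem 3.1

### D.1 Proof of Lemma 3.2

For $l=1,2$ and $x,x'$ near $\bar x$, set
$$q_l(x,x')=\langle G_l(x),U_l(x')\rangle/g_l(x).$$
The function $1-q_l$ is $C^2$, non-negative, and zero on the diagonal. Its Hessian at $(\bar x,\bar x)$ is therefore positive semidefinite and annihilates the diagonal directions. So there is a quadratic form $Q_l\ge0$ with
$$1-q_l(\bar x+ts,\bar x+ts')=t^2Q_l(s-s')+o(t^2). \tag{4}$$

We claim that $Q:=Q_1(\zeta)>0$. Write $U_1(x)=uv^\top$, $U_1(x')=u'v'^\top$, $a=u^\top u'$ and $b=v^\top v'$. Let $\sigma$ be the ratio of the second to the first singular value of $G_1(x)$, which stays bounded away from one. Then
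$$q_1\le ab+\sigma\sqrt{(1-a^2)(1-b^2)}\le ab+\sigma(1-ab).$$
Thus $1-q_1\ge\frac{1-\sigma}2\|U_1(x)-U_1(x')\|^2$, and the claim follows from $\partial_\zeta U_1\ne0$.

Let $\hat w=w/\|w\|^2$. For $\beta,t>0$, take
$$x_1=\bar x+t(-\zeta+4\beta\hat w),\qquad x_2=\bar x+t\beta\hat w,\qquad x_3=\bar x+t(\zeta-\beta\hat w).$$
For fixed $\beta$ and small $t$, these inputs are decided with winners $1,1,2$. Let $\pi_i$ be the ratio of the smaller to the larger of $g_1(x_i)$ and $g_2(x_i)$. Then
$$\pi_1=1-4\beta t+O(t^2),\qquad\pi_2=1-\beta t+O(t^2),\qquad\pi_3=1-\beta t+O(t^2).$$

Write $q_{ij}=q_l(x_i,x_j)$, where $l$ is the winner of $x_j$. By a positive diagonal change of basis, $K$ is similar to the matrix
$$\hat K[i,j]=\frac{\langle G(x_i),U(x_j)\rangle}{g(x_i)},\qquad\hat K=\begin{pmatrix}1&q_{12}&\pi_1q_{13}\\q_{21}&1&\pi_2q_{23}\\\pi_3q_{31}&\pi_3q_{32}&1\end{pmatrix}. \tag{5}$$
Its entries are positive for small $t$. With $S_1=q_{21}q_{32}-q_{31}$ and $S_2=q_{12}q_{31}-q_{32}$,
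$$\det K=\big(1-q_{12}q_{21}+S_1+S_2\big)+(\pi_1\pi_3q_{13}-1)S_1+(\pi_2\pi_3q_{23}-1)S_2 .$$

Put $d_{ij}=1-q_{ij}=O(t^2)$. The first bracket equals $d_{12}d_{31}+d_{21}d_{32}-d_{12}d_{21}=O(t^4)$. By (4),
$$S_1=t^2\big(2Q+O(\beta)\big)+o(t^2),\qquad S_2=t^2\big(-4Q+O(\beta)\big)+o(t^2).$$
Their coefficients are $-5\beta t+O(t^2)$ and $-2\beta t+O(t^2)$, respectively. Therefore
$$\det K=t^3\big(-2\beta Q+O(\beta^2)\big)+o(t^3).$$
Choose $\beta$ small, and then $t$ small. ∎

### D.2 Proof of Theorem 3.1

The conclusions of Lemma 3.2 are open conditions on the triple. Lemma A.1 and Theorem 3.2 then give all the claims about LoRA.

Since $\det K\ne0$, the gradients $G(x_i)$ are linearly independent. On a task with residual $e$, full fine-tuning follows $\theta'=\operatorname{sign}(e)\nabla_\theta f$ until $f$ has changed by $e$. Within distance $O(\omega)$ of $\theta_0$, this gradient equals $G(x)+O(\omega)$. Hence
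$$X=e\,G(x)/\|G(x)\|^2+O(\omega|e|),$$
with no error term if $f$ is affine.

Thus Lemma 3.1 holds deterministically for full fine-tuning, with $V=G/\|G\|^2$. The associated rate is less than one by Lemma A.2. The proof of Theorem 3.2(2) gives geometric decay of the residuals and total movement $O(\epsilon)$. The weights therefore converge to a joint solution. Finally, take $\nu>1$ small enough for all the bounds to hold. ∎

## E Proof of Theorem 3.3

Let $\Gamma_l(x,x')=\langle G_l(x),G_l(x')\rangle$. Since the gradients have rank at most one,
$$K[i,j]=\Gamma_l(x_i,x_j)/\Gamma_l(x_j,x_j),$$
where $l$ is the winner of $x_j$. Item 1 follows from Lemma A.2.

For item 2, let layers $1$ and $2$ win on non-empty open sets $\Omega_1$ and $\Omega_2$. Let $G_1,\partial_1G_1,\partial_2G_1$ be independent somewhere. By Lemma A.1 and continuity, it suffices to find one family with $\det K<0$. As in the theorem of Mairhuber (1956), we exploit the fact that interpolation in two or more variables has degenerate sets of nodes.

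**One Input from $\Omega_2$.** There is $x_0\in\Omega_2$ such that $G_1(x_0)\ne0$ and $h=\Gamma_2(\cdot,x_0)$ is not a multiple of $\Gamma_1(\cdot,x_0)$. Otherwise, $\Gamma_2(\cdot,x)=m(x)\Gamma_1(\cdot,x)$ on an open set where $G_1\neq0$. Symmetry of both kernels makes $m$ locally constant. Analyticity then gives $g_2^2=mg_1^2$ everywhere, so the two layers could not both win.

Let $\mathcal F$ be the finite-dimensional reproducing kernel Hilbert space of $\Gamma_1$. Put $\mathcal G=\mathcal F+\mathbb Rh$ and $N=\dim\mathcal G\ge3$. Define a functional $\ell$ on $\mathcal G$ as follows:

- if $h\in\mathcal F$, let $\ell=\langle h,\cdot\rangle_{\mathcal F}$;
- otherwise, let $\ell=0$ on $\mathcal F$ and $\ell(h)=1$.

Write $\delta_x$ for evaluation at $x$. In both cases, $\ell$ and $\delta_{x_0}$ are linearly independent.

**The Inputs from $\Omega_1$.** By analyticity, any proper subspace of $\mathcal G^*$ omits $\delta_x$ for an open dense set of $x$. Likewise, $\delta_x,\partial_1\delta_x,\partial_2\delta_x$ are independent on an open dense set. We can therefore choose $s_1,\dots,s_{N-2}\in\Omega_1$ one at a time so that both lists
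$$(\ell,\ \delta_{x_0},\ \delta_{s_1},\dots,\delta_{s_{N-2}}),\qquad(\partial_1\delta_{s_1},\ \partial_2\delta_{s_1},\ \delta_{s_1},\dots,\delta_{s_{N-2}})$$
are bases of $\mathcal G^*$.

The functions in $\mathcal G$ that vanish at $s_1,\dots,s_{N-2}$ form a plane. By the first list, this plane has a basis $\psi,\tilde\psi$ with $\ell(\psi)=1$ and $\psi(x_0)=-1$. By the second, the map $(\psi,\tilde\psi)$ is a submersion at $s_1$. So there is $s_{N-1}\in\Omega_1$ near $s_1$ with $\psi(s_{N-1})=0$ and $\tilde\psi(s_{N-1})\ne0$.

Let $S=\{s_1,\dots,s_{N-1}\}$. The functions in $\mathcal G$ that vanish on $S$ are exactly the multiples of $\psi$.

**The Determinant.** In both cases, the functions in $\mathcal F$ that vanish on $S$ have codimension $N-1$ in $\mathcal F$. Hence the Gram matrix $\Gamma_1(S,S)$ is positive definite. The interpolation error
$$E=h-\Gamma_1(\cdot,S)\,\Gamma_1(S,S)^{-1}h(S)$$
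belongs to $\mathcal G$ and vanishes on $S$.

If $h\in\mathcal F$, then $E$ is the orthogonal projection of $h$ onto $\mathbb R\psi$, so $E=\psi/\|\psi\|_{\mathcal F}^2$. Otherwise $\ell(E)=1$, so $E=\psi$. Either way, $E(x_0)<0$.

For the family $S\cup\{x_0\}$, the Schur complement formula shows that $\det K$ is a positive multiple of $\det\Gamma_1(S,S)\cdot E(x_0)$, which is negative. ∎

## F Proof of Theorem 3.4

**Upper Bound.** For any decided inputs, $K$ is diagonally similar to the matrix $\hat K$ defined by the first formula in (5), and this similarity preserves $\mu$. The matrix $\hat K$ has unit diagonal and entries in $[-1,1]$.

Let $K^\star=2I-\mathbf 1\mathbf 1^\top$. Its step matrices $T_j^\star$ are non-negative, and they dominate those of $\hat K$ entrywise in absolute value. Hence $\mu\le\mu^\star$, the cyclic rate of $K^\star$.

The matrix $T_j^\star$ sets the $j$-th entry of a vector to zero and adds its old value to all other entries. Start from $\mathbf 1$, and let $a_t>0$ be the value removed at step $t$. Then
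$$a_{t+n}=a_{t+1}+\dots+a_{t+n-1}.$$
By induction, $a_t$ lies between two positive multiples of $\varphi_n^t$, and so does the norm of the vector. The spectral radius of a non-negative matrix is the growth rate of its powers applied to $\mathbf 1$. Thus $\mu^\star=\varphi_n^n$.

**Lower Bound.** For $\beta>0$ and $1\le l\le n$, let
$$s_l=2\mathbf e_l-\mathbf 1,\qquad\Gamma_l=s_ls_l^\top+\beta(I+\mathbf e_l\mathbf e_l^\top)\succ0 .$$
Define $H_n=\Gamma_n^{1/2}$ and $H_l=\Gamma_l^{1/2}/\|H_{l+1}^{-1}\mathbf 1\|$ for $l<n$. Consider $f=W_n\cdots W_1x$ with
$$W_l=H_{l+1}H_l^{-1}\quad(l<n),\qquad W_n=\mathbf 1^\top H_n^{-1},\qquad x_i=H_1\mathbf e_i .$$
Then $G_l(x_i)=(H_{l+1}^{-1}\mathbf 1)(H_l\mathbf e_i)^\top$ for $l<n$, and $G_n(x_i)=(H_n\mathbf e_i)^\top$. The gradients of layer $l$ therefore have Gram matrix $\Gamma_l$.

The squared gain $g_l(x_i)^2$ equals $1+2\beta$ if $l=i$ and $1+\beta$ otherwise. Thus $x_j$ is decided with winner $j$, and
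$$K\mathbf e_j=\Gamma_j\mathbf e_j/(1+2\beta)\longrightarrow s_j=K^\star\mathbf e_j\qquad\text{as }\beta\to0 .$$
Continuity of the spectral radius completes the proof. ∎

## G Proof of Theorem 4.1

As in Appendix B, assume $e>0$ and follow $z'=\nabla\phi(z)$ in the rescaled time $s$. Under the linear equation $z'=Hz$, the $i$-th column of $B_l$ is $a_{li}\sinh(\sigma_{li}s)u_{li}$, and the $i$-th row of $A_l$ is $a_{li}\cosh(\sigma_{li}s)v_{li}^\top$. The resulting products are
$$X_l^{\rm lin}(s)=\frac e{\|G\|^2}\sum_i\sigma_{li}\,\frac{\sinh(2\sigma_{li}s)}{\sinh(2\sigma_{li}\tau)}\,u_{li}v_{li}^\top .$$
In particular, $X^{\rm lin}(\tau)=eG/\|G\|^2$.

Since $a_{li}^2\le e/(\tau\|G\|^2)$, we have $\|z_0\|=O(e^{1/2})$. By (1) and Grönwall's inequality, the true and linear trajectories differ by $O(e^{3/2})$ on $[0,2\tau]$ when $e$ is small. On this interval,
$$X=X^{\rm lin}+O(e^2),\qquad\phi=e\,\Psi(s)+O(e^2),\qquad\text{where }\Psi(s)=\langle G,X^{\rm lin}(s)\rangle/e .$$

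The function $\Psi$ is convex on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(\tau)=1$. Hence $\Psi(2\tau)\ge2$ and $|\Psi(s)-1|\ge|s/\tau-1|$. It follows that $\phi$ first reaches $e$ at a time $\tau+O(e)$, and there $X=eG/\|G\|^2+O(e^2)$. If $f$ is affine, all error terms vanish for every $e$, so the update is exactly that of full fine-tuning.

Lemma 3.1 thus holds deterministically with $V=G/\|G\|^2$. Lemma A.2 and the proof of Theorem 3.2(2) give the geometric decay of $F_k$. ∎
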